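# TRANSFER DIMENSION: WHICH KINDS OF HETEROGENEITY LET COLLABORATION HELP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaboration is known to help personalized learning when clients are similar or when their differences take one of a few special forms. We characterize when it helps for every latent model of heterogeneity. Each client draws hidden states from its own law in a known family $\mathcal Q$, and one unknown, arbitrary channel turns states into data. The learner sees neither states nor density ratios. With $n$ clients and a worst-case class of $e^d$ models, we prove that the number of samples needed per client is
$$\min\{d,\ 1+h+dD/n\},$$
up to factors polynomial in the accuracy and in $\log n$. Here $h$ is the total-variation entropy of $\mathcal Q$ and $D$ is a new quantity, the *transfer dimension*. Both are taken at a scale proportional to the accuracy. It follows that linear speedup is possible at every accuracy exactly when $\mathcal Q$ is totally bounded. At a comparable sample cost, one can learn importance weights that replace the density ratios. Finally, no comparison of boundedly many clients can decide whether collaboration helps. We give two families that are statistically equivalent on every $r$ clients, of which one allows nearly linear speedup and the other only a constant one.

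## 1 INTRODUCTION

A client in personalized learning wants a model for its own distribution but has too few samples to train one. Other clients hold more data, drawn from other distributions. If the density ratios between clients are known, importance weighting can make those data useful (Zhang & Azizan, 2026). Such ratios are rarely available.

The curvature-transfer paper (Anonymous, 2027) removes the ratios for least-squares heads on a fixed representation. It shows that two moment matrices, the client's *transfer statistics*, determine the required correction. With $t$ samples per client, it bounds their squared estimation error by a local term of order $k/t$ plus a shared term of order $1/(nt)$. This requires a known $k$-parameter description of how clients differ. It also assumes that the shared component can be estimated at the pooled rate, and no converse is given. That paper leaves open nonlinear models, learned representations, and the identification of properties that predict a gain. These problems lead to one question: *which structures can be exploited, for arbitrary models and without density ratios, and at what cost?*

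We treat all structures in which clients differ through a hidden variable. Label skew is of this form, with the class as the hidden variable. So is a mean shift followed by an unknown nonlinear map. The map from hidden variable to data is unrestricted, so it cannot be estimated.

Our key observation is that this map need not be estimated. It is enough that further data carry little information about the optimal models of a few random clients, which we call *anchors*. An optimal-transport quantity of the family $\mathcal Q$ determines how many anchors are enough. When that quantity is large, the transport plan itself yields a problem on which collaboration fails. We make three contributions.

- We prove upper and lower bounds on the per-client sample complexity for every family $\mathcal Q$. They match in $d$, $n$, entropy and transfer dimension, up to the factors stated in the abstract (Theorem 1).
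- We show that the same quantities suffice to estimate every model's risk at every client, on average over clients, through learned importance weights (Theorem 2). This extends the transfer-statistics principle to arbitrary bounded losses.
- We show that similarity and rank do not determine the value of collaboration (Corollary 2). We also obtain linear speedup for bounded Gaussian mean shift behind an arbitrary representation.

## 2 PROBLEM FORMULATION AND TRANSFERABILITY

**Personalized learning with arbitrary models:** Client $i\in[n]$ holds $t$ independent samples from a law $\mu_i$ on a space $\mathcal S$. We identify a model with its loss $f:\mathcal S\to[0,1]$ and write $\mu_i f$ for its risk. A model may include both a representation and a head. Unless stated otherwise, the class $\mathcal F$ has at most $e^d$ elements, where $d\ge1$ is an integer. A learner sees all samples, together with their owners, and returns $\hat f_1,\dots,\hat f_n\in\mathcal F$. Its error is
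$$\mathrm{Risk}(\mu):=\frac1n\sum_{i=1}^n\mathbb E\Big[\mu_i\hat f_i-\inf_{f\in\mathcal F}\mu_i f\Big].$$
Without collaboration, error $\epsilon$ takes $\Theta(d/\epsilon^2)$ samples per client in the worst case.

**Latent heterogeneity:** Let $\mathcal Q$ be any nonempty family of laws on a space $\mathcal Z$. A *channel* $K$ is a Markov kernel from $\mathcal Z$ to $\mathcal S$, and $QK$ is its output law on input $Q$. The model asserts that $\mu_i=Q_iK$ for some $Q_i\in\mathcal Q$ and one common $K$. The learner knows $\mathcal Q$ and $\mathcal F$. It does not know the $Q_i$, the channel or the hidden states. We measure misspecification by
$$\delta(\mu):=\inf_{K,\ Q_1,\dots,Q_n\in\mathcal Q}\ \frac1n\sum_i\mathrm{TV}(\mu_i,Q_iK).$$

The *sample complexity* $t^\star(\epsilon)=t^\star(\epsilon;\mathcal Q,n,d)$ is the least $t\ge1$ such that every class of at most $e^d$ models has a learner with
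$$\mathrm{Risk}(\mu)\le\epsilon+4\delta(\mu)\qquad\text{for all }\mu. \tag{1}$$

**What makes information transferable?** Two quantities answer this question. The first is the entropy $h(\epsilon)$, the logarithm of the least number of closed total-variation balls of radius $\epsilon$, centered in $\mathcal Q$, that cover $\mathcal Q$. The second is the following.

**Definition 1** (Transfer width and dimension). Choose $Q_1,\dots,Q_q\in\mathcal Q$, with repetitions allowed. Draw $L$ uniformly from $[q]$ and draw $Z\sim Q_L$. From $Z$ and independent randomness, generate $Y\in\{\pm1\}^q$ subject to
$$\mathbb P(Y=y)\le 2^{1-q}\qquad\text{for all }y. \tag{2}$$
The *transfer width* is $W(q):=\sup\mathbb E[Y_L]$, taken over all these choices. The *transfer dimension* is
$$D(\epsilon):=\min\{q\ge1:\ W(q)\le\epsilon\},$$
with $\min\emptyset=\infty$.

In words, each of $q$ clients owns a coin. The coins must look almost fair and independent in the pooled population, yet each should be biased on its owner's data. If all clients have the same law, then $W(q)=O(q^{-1/2})$. If $q$ laws have disjoint supports, then $Z$ reveals $L$ and $W(q)=1$.

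**Proposition 1** (Anchors represent the population). *Let $Q_1,\dots,Q_n\in\mathcal Q$, and let $J_1,\dots,J_q$ be independent and uniform on $[n]$. Then*
$$\mathbb E\sup_{K,K'}\Big[\frac1q\sum_{l=1}^q\mathrm{TV}(Q_{J_l}K,Q_{J_l}K')-\frac1n\sum_{i=1}^n\mathrm{TV}(Q_iK,Q_iK')\Big]\le2W(q),$$
*where the supremum is over all pairs of channels into a common finite set.*

The proof is in Appendix B.2. Thus two channels that nearly agree on a typical client also nearly agree on the anchors, even if the channels are chosen after the anchors.

## 3 ANCHOR TRANSFER

By minimax duality, it suffices to learn under an arbitrary prior on $\mu$. We reveal samples in random order, stop at a random time, and return the optimal models of one posterior draw. Two kinds of information control the error.

**Client information:** Describing all $n$ latent laws to accuracy $\eta$ takes $nh(\eta)$ nats. After about $nt$ samples, this description has little effect on the prediction of the next sample.

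**Shared information:** Describing the optimal models of $q$ anchors takes $qd$ nats. Once $nt\gg qd$, revealing these models barely changes the predicted law of a typical client. By Proposition 1, it then barely changes the predicted laws of the anchors themselves. That change bounds the anchors' excess risk, and the anchors are a random sample of the clients.

**Proposition 2** (Risk bound). *Fix $\eta>0$ and $q\ge1$.*

*(a) Finite classes: If $\log|\mathcal F|\le d$, some learner satisfies, for all $\mu$,*
$$\mathrm{Risk}(\mu)\le4\delta(\mu)+\underbrace{4\eta+\sqrt{\frac{h(\eta)}t}}_{\text{client information}}+\underbrace{2W(q)+\sqrt{\frac{qd}{nt}}}_{\text{shared information}}+\frac4t. \tag{3}$$
*The same holds if known offsets $c_i(f)$ are added to the risks $\mu_if$.*

*(b) VC classes: Let $\mathcal F$ be a countable class of binary losses with VC dimension $v$, and put $d=v\log(nt+1)$. With $2t$ samples per client, (3) holds after adding $2\delta(\mu)+2W(q)+4\sqrt{qd/(nt)}$ to its right side.*

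The proof is in Appendix B.3.

## 4 ANALYSIS

Both kinds of information are necessary.

**Proposition 3** (Lower bounds). *Let $0<\gamma<1$.*

*(a) Shared information: Suppose that $d\ge16\log n$, $q\le n$, $W(q)>\gamma$, and*
$$t\le\frac{\gamma\,dq}{64\,n\log(2n)}.$$
*Then there is a class of at most $e^d$ models on which every learner has $\mathrm{Risk}(\mu)\ge\gamma/16$ for some $\mu$ with $\delta(\mu)=0$.*

*(b) Client information: Let $\kappa=\log(1+200n/\gamma)$ and $N=\min\{e^{h(\gamma)},2^d\}$. Suppose that $W(n)\le\gamma/200$ and*
$$t\le\frac{\gamma^2(\log N-2)}{66\kappa^2}.$$
*Then there is a class of at most $e^d$ models on which every learner has $\mathrm{Risk}(\mu)\ge4\delta(\mu)+\gamma/60$ for some $\mu$.*

The proof is in Appendix B.4. Together, Propositions 2 and 3 give the main result.

**Theorem 1** (Sample complexity of collaboration). *Define*
$$T(\epsilon):=\min\Big\{d,\ 1+h(\epsilon)+\frac{d\,D(\epsilon)}n\Big\}.$$
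*There is a universal constant $c>0$ such that, for every family $\mathcal Q$, all $n,d\ge1$ and all $0<\epsilon<1/4000$,*
$$\frac{c\,\epsilon^2}{\log^2(n/\epsilon)}\ T(4000\epsilon)\ \le\ t^\star(\epsilon)\ \le\ \frac{26}{\epsilon^2}\ T(\epsilon/16). \tag{4}$$
*The upper bound holds for all $\epsilon\in(0,1]$.*

Up to the factors in (4), collaboration helps exactly when $h\ll d$ and $D\ll n$. The speedup is then $\min\{d/(1+h),\,n/D\}$. The entropy is the amount that each client must learn about itself. The transfer dimension is the number of full training sets that the federation must collect.

**Corollary 1** (Dichotomy). *Exactly one of the following holds.*

*(a) The family $\mathcal Q$ is totally bounded in total variation. For every $\epsilon$, there is a constant $C$ such that $t^\star(\epsilon)\le C(1+d/n)$ for all $n,d$.*

*(b) The family $\mathcal Q$ is not totally bounded. There are $\epsilon,c>0$ such that $t^\star(\epsilon)\ge c\,d/\log^2(2n)$ for all $n,d$.*

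For a general class, the analogue of a client's transfer statistics is its risk profile $(\mu_if)_{f\in\mathcal F}$. Estimating the profile uniformly suffices for learning. The next result shows that it costs little more. Write $\bar\mu:=\frac1n\sum_i\mu_i$.

**Theorem 2** (Learned importance weights). *Let $\delta(\mu)=0$, let $\epsilon>0$ be below a universal constant, and suppose that $h=h(\epsilon)$ and $D=D(\epsilon)$ are finite. From*
$$O\big(\epsilon^{-5}\log(D/\epsilon)\,(1+h+dD/n)\big)$$
*samples per client, one can construct weights $w_i:\mathcal S\to[0,D/\epsilon]$ with the following property. If $c_i(f)$ is the average of $w_if$ over a pooled batch of these samples, then*
$$\mathbb E\,\frac1n\sum_i\max_{f\in\mathcal F}|c_i(f)-\mu_if|=O(\epsilon).$$

The weights need not approximate the true density ratios. They only reproduce the effect of those ratios on $\mathcal F$. Theorem 1, Corollary 1 and Theorem 2 are proved in Appendices B.5 and B.6.

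## 5 EXAMPLES

We apply the characterization to two questions. *(Q1)* How large is the transfer dimension of familiar structures? *(Q2)* Could a measure of similarity replace it? Proofs are in Appendix B.7.

### 5.1 Q1: LABEL SKEW AND MEAN SHIFT

**Proposition 4** (Bounds on the width).

*(a) Covers: If $N=e^{h(\eta)}$ is finite, then $W(q)\le4\eta+\sqrt{2N\log(2N)/q}$.*

*(b) Hidden label skew: If $|\mathcal Z|=k$ and $B=\sum_z\sup_{Q\in\mathcal Q}Q(z)$, then $W(q)\le\sqrt{2B\log(2k)/q}$.*

*(c) Hidden mean shift: If $\mathcal Q=\{\mathcal N(\nu,I_k):\|\nu\|_2\le b\}$ and $\epsilon\le1$, then $D(\epsilon)\le C_b\,k\,\epsilon^{-2}\log(2/\epsilon)$ and*
$$t^\star(\epsilon)\le C_b\,k\log(2/\epsilon)\Big(\frac1{\epsilon^2}+\frac d{n\epsilon^4}\Big).$$

Parts (b) and (c) correspond to the two structures of Anonymous (2027), now with an unobserved state, an unknown representation and arbitrary models. Unrestricted mixtures of $k$ components have $B=k$. If no client gives any component more than a constant multiple of $1/k$, then $B=O(1)$. The shared cost is then *logarithmic* in the number of components.

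### 5.2 Q2: DOES SIMILARITY PREDICT THE GAIN?

Call two indexed families of laws *equivalent* if each is the image of the other under a channel (Blackwell, 1953). Equivalent families agree on every divergence that satisfies data processing.

**Corollary 2** (No local criterion). *Let $n$ be a power of two and let $2\le r\le n$. There are families $\mathcal Q^{\rm code}$ and $\mathcal Q^{\rm ind}$, each consisting of $n$ linearly independent laws, with the following properties.*

*(a) Any $r$ members of one family are equivalent to the corresponding $r$ members of the other. Within each family, all density ratios are at most $3$.*

*(b) For $\mathcal Q^{\rm code}$,*
$$t^\star(\epsilon)=O\Big(\frac{\log n}{\epsilon^2}+\frac{d\,r\log n}{n\,\epsilon^4}\Big).$$

*(c) For $\mathcal Q^{\rm ind}$, $t^\star(\epsilon)>d/192$ whenever $\epsilon<1/48$ and $d\ge16\log n$.*

The two families have the same pairwise divergences, covering numbers and rank. With exact density ratios, importance weighting attains error $O(\sqrt{d/(nt)})$ on well-specified instances of both. At fixed accuracy, with $d\ge n$, the ratio oracle is therefore worth a factor $O(r\log n)$ in the first family and a factor $\Omega(n)$ in the second.

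## 6 DISCUSSION AND CONCLUSION

For latent heterogeneity, exploitable structure means small entropy and small transfer dimension. The local-plus-shared form of the curvature-transfer bound holds for arbitrary models, and both terms are necessary. The shared term is a joint property of many clients.

The results have limits. The learner comes from a minimax argument and is not computationally efficient. It needs to know $\mathcal Q$, and its guarantee is an average over clients. The bounds are worst-case over classes and channels, so a particular problem may be easier. We do not determine the exact powers of $\epsilon$ or $\log n$. Proposition 3(b) uses the tolerance to misspecification in (1), whereas Proposition 3(a) does not. Efficient algorithms for the families of Section 5 remain open.

## A RELATED WORK

**Collaboration through similarity.** Even et al. (2022) bound the sample complexity in terms of pairwise distances between clients. Zhang & Azizan (2026) obtain gains from total-variation affinity using density ratios, and Fermanian et al. (2026) learn client weights from kernel embeddings. Hanneke & Kpotufe (2022) and Chakraborty & Maity (2026) study the cost of not knowing which sources are useful. Corollary 2 exhibits a gain that distances between the latent laws cannot detect.

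**Collaboration through structure.** The closest results each fix one structure. Mansour et al. (2020) treat clusters, Marfoq et al. (2021) treat finite mixtures, and Roberts et al. (2022) study identification under latent label shift. Mansour et al. (2021) adapt to a mixture of $p$ observed sources with $\tilde O(p/\epsilon^2)$ target samples. Jain & Orlitsky (2020) learn low-rank distributions on finite domains at a cost nearly linear in the rank. Baxter (2000) gives local-plus-shared bounds when the shared component belongs to a class of bounded capacity, and Cai et al. (2026) give sharp rates for shared subspaces. In their own settings, several of these bounds have better dependence on $\epsilon$ than (4). To our knowledge, no earlier result gives matching bounds for an arbitrary latent family with an unrestricted shared component.

**Techniques.** The regret identity for posterior sampling and its information-theoretic analysis follow Russo & Van Roy (2016). Passing from Bayesian to worst-case bounds by duality follows Bubeck et al. (2015). The supremum over couplings behind $W$ is a sign-vector relative of a functional of Fernique (1976). The iteration in Theorem 2 is a standard boosting construction (Trevisan et al., 2009), and weights that need only pass a class of tests appear in Gopalan et al. (2022). The new ingredients are the transfer dimension, Proposition 1, the anchor argument and the matching lower bounds.

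## B PROOFS

### B.1 Conventions

Logarithms are natural, and $\mathsf U$ is the uniform law on $\{\pm1\}^q$. In the setting of Definition 1, write $p_l(z):=\mathbb P(L=l\mid Z=z)$, so that $\mathbb E[Y_L]=\mathbb E\langle Y,p(Z)\rangle$. We use three standard facts.

**(F1)** Every law $P$ on $\{\pm1\}^q$ satisfies $\|\mathbb E_PY\|_2^2\le2\,\mathrm{KL}(P\|\mathsf U)$. This follows from Pinsker's inequality in each coordinate and subadditivity of entropy.

**(F2)** For $Y\sim\mathsf U$ and bounded real functions $b,g_1,\dots,g_q$,
$$\mathbb E\sup_u\Big[b(u)+\sum_lY_l|g_l(u)|\Big]\le\mathbb E\sup_u\Big[b(u)+\sum_lY_lg_l(u)\Big].$$
This is the contraction inequality with an offset (Meir & Zhang, 2003).

**(F3)** Let $s_1,\dots,s_m$ be independent, and suppose that a class $\mathcal G$ takes at most $M$ distinct value vectors on any $m$ points. Symmetrization and the finite-class bound give
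$$\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_a\big(\mathbb Eg(s_a)-g(s_a)\big)\le\frac{2\sqrt{2\log M}}m\ \mathbb E\sup_{g\in\mathcal G}\Big(\sum_ag(s_a)^2\Big)^{1/2}.$$

### B.2 Proof of Proposition 1

*Proof.* By symmetrization, it suffices to show that for any $Q_1,\dots,Q_q\in\mathcal Q$ and $Y\sim\mathsf U$,
$$\mathbb E\sup_{K,K'}\frac1q\sum_lY_l\,\mathrm{TV}(Q_lK,Q_lK')\le W(q). \tag{5}$$
Let $Z\sim\frac1q\sum_lQ_l$. Expectations of functions on $\mathcal Z$ are taken under this law.

*Duality.* Let $\omega$ be the maximum of $\mathbb E|\langle Y,p(Z)\rangle|$ over couplings of $Z$ with $Y\sim\mathsf U$. Given a coupling, replace $Y$ by $-Y$ whenever $\langle Y,p(Z)\rangle<0$. The resulting vector satisfies (2), so $\omega\le W(q)$.

The vector $p(Z)$ lies in a compact simplex, and the objective is continuous. Kantorovich duality (Villani, 2009, Theorem 5.10) therefore gives bounded functions $\phi,\psi$ with
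$$|\langle y,p(z)\rangle|\le\phi(z)+\psi(y),\qquad\mathbb E\phi(Z)+\mathbb E\psi(Y)=\omega.$$
Shift them by opposite constants so that $\min\psi=0$. Both are then nonnegative.

*Contraction.* For $y\in\{\pm1\}^q$, define
$$G(y):=\sup_{u:\ \mathbb E|u|\le1}\Big\{\sum_ly_l\big|\mathbb E[p_lu]\big|-\mathbb E\big[\phi|u|\big]\Big\}\ \ge0.$$
Since $\langle y,p\rangle u-\phi|u|\le\psi(y)|u|$ pointwise, (F2) gives $\mathbb EG(Y)\le\mathbb E\psi(Y)$.

*Channels.* Given $K$ and $K'$, put $a_s(z):=\frac12\big(K(s\mid z)-K'(s\mid z)\big)$. Then $\sum_s|a_s|\le1$ and
$$\tfrac1q\mathrm{TV}(Q_lK,Q_lK')=\sum_s\big|\mathbb E[p_la_s]\big|.$$
By the definition of $G$ and homogeneity,
$$\sum_ly_l\big|\mathbb E[p_la_s]\big|\le G(y)\,\mathbb E|a_s|+\mathbb E\big[\phi|a_s|\big].$$
Summing over $s$ bounds the supremum in (5) by $G(Y)+\mathbb E\phi$. Its expectation is at most $\omega\le W(q)$. ∎

We will also use the following consequence.

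**Lemma 1.** *For any events $A_1,\dots,A_n\subseteq\mathcal S$,*
$$\frac1n\sum_i\mu_i(A_i)\le\mathbb E\,\bar\mu\Big(\bigcup_{l\le q}A_{J_l}\Big)+2W(q)+2\delta(\mu).$$

*Proof.* Let $A=\bigcup_lA_{J_l}$. The left side is at most $\mathbb E\frac1q\sum_l\mu_{J_l}(A)$. Fix any $Q_1,\dots,Q_n\in\mathcal Q$ and any $K$. Apply Proposition 1 to the channel that outputs $\mathbf 1_A(s)$ for $s\sim K(\cdot\mid z)$ and the channel that always outputs $0$. Their distance on input $Q_i$ is $Q_iK(A)$. Passing from $\mu_i$ to $Q_iK$ and back costs at most $\frac2n\sum_i\mathrm{TV}(\mu_i,Q_iK)$ in expectation. Take the infimum. ∎

### B.3 Proof of Proposition 2

*Proof. (a) Reduction to a prior.* Replace each sample $s$ by independent bits with means $(f(s))_{f\in\mathcal F}$. This operation is a channel. It preserves all risks and does not increase $\delta$, so we may assume that $\mathcal S$ is finite.

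Randomized learners now form a compact convex subset of a finite-dimensional space, and $\mathrm{Risk}(\mu)$ is affine in the learner. By the minimax theorem and the finite intersection property, it suffices to prove (3) on average under an arbitrary finitely supported prior on $\mu$. The learner may depend on this prior.

Assume $h(\eta)<\infty$, and fix a minimal $\eta$-cover of $\mathcal Q$ and a number $\zeta>0$. To each $\mu$ in the support of the prior, attach optimal models $f_i^\star$, a channel $K$, and a tuple $V=(Q_1,\dots,Q_n)$ of cover elements. Choose them so that $e_i:=\mathrm{TV}(\mu_i,Q_iK)$ has average at most $\delta(\mu)+\eta+\zeta$. Put $\bar e:=\frac1n\sum_i\mathbb Ee_i$.

*The learner.* Let $m=\lceil nt/2\rceil$. At step $j\le m$, choose a client $I_j$ uniformly and independently. Reveal its next unused sample, or a blank if it has none. Draw $\tau$ uniformly from $\{0,\dots,m-1\}$, and let $\mathcal H$ consist of $\tau$ and the record of the first $\tau$ steps. Draw one instance from the posterior given $\mathcal H$, and return its optimal models $\hat f_i$.

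For the analysis, draw independent anchors $J=(J_1,\dots,J_q)$ and put $X=(f^\star_{J_1},\dots,f^\star_{J_q})$. Define
$$\mu_i^0=\mathbb E[\mu_i\mid\mathcal H],\qquad\mu_i^1=\mathbb E[\mu_i\mid\mathcal H,V],\qquad\mu_i^2=\mathbb E[\mu_i\mid\mathcal H,V,J,X].$$
Let $I=I_{\tau+1}$. This index is uniform and independent of $(\mu,\mathcal H,J)$.

*Information.* Given $\tau$, the number of earlier visits to $I$ is binomial, with mean and variance at most $t/2$. By Chebyshev's inequality, step $\tau+1$ is blank with probability at most $2/t$.

When the step is not blank, the conditional law of its sample is $\mu_I^0$, $\mu_I^1$ or $\mu_I^2$, according to the conditioning. The entropy of $V$ is at most $nh(\eta)$, and that of $X$ is at most $qd$. The chain rule for mutual information, summed over the $m$ steps, gives
$$\mathbb E\big[\mathbf 1_{\text{not blank}}\,\mathrm{KL}(\mu_I^1\|\mu_I^0)\big]\le\frac{nh(\eta)}m,\qquad\mathbb E\big[\mathbf 1_{\text{not blank}}\,\mathrm{KL}(\mu_I^2\|\mu_I^1)\big]\le\frac{qd}m.$$
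The second bound conditions on $(V,J)$. Conditioning on $J$ does not change $\mu_i^1$. Pinsker's inequality now yields
$$\mathbb E\,\mathrm{TV}(\mu_I^0,\mu_I^1)\le\sqrt{\frac{h(\eta)}t}+\frac2t,\qquad\mathbb E\,\mathrm{TV}(\mu_I^1,\mu_I^2)\le\sqrt{\frac{qd}{nt}}+\frac2t. \tag{6}$$

*Regret.* Given $\mathcal H$, the model $\hat f_i$ is independent of $\mu$ and has the same law as $f_i^\star$. Hence $\mathbb E[\mu_i\hat f_i]=\mathbb E[\mu_i^0f_i^\star]$, and any offsets cancel in expectation. Since $(J,X)$ determines $f^\star_{J_l}$, we also have $\mathbb E[\mu_{J_l}f^\star_{J_l}]=\mathbb E[\mu^2_{J_l}f^\star_{J_l}]$. The Bayes risk therefore equals
$$\mathbb E\big[(\mu_I^0-\mu_I^1)f_I^\star\big]+\mathbb E\,\frac1q\sum_l(\mu^1_{J_l}-\mu^2_{J_l})f^\star_{J_l},$$
which is at most
$$\mathbb E\,\mathrm{TV}(\mu_I^0,\mu_I^1)+\mathbb E\,\frac1q\sum_l\mathrm{TV}(\mu^1_{J_l},\mu^2_{J_l}). \tag{7}$$

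*From anchors to the population.* Let $K^1$ and $K^2$ be the conditional expectations of $K$ under the conditionings that define $\mu^1$ and $\mu^2$. Both conditionings determine $V$. By convexity, $\mathrm{TV}(\mu_i^a,Q_iK^a)$ is at most the corresponding conditional expectation of $e_i$, for $a=1,2$. Its mean is thus at most $\bar e$, both at $i=I$ and at $i=J_l$. Applying Proposition 1 conditionally on $V$ gives
$$\begin{aligned}\mathbb E\,\frac1q\sum_l\mathrm{TV}(\mu^1_{J_l},\mu^2_{J_l})&\le2\bar e+\mathbb E\,\frac1q\sum_l\mathrm{TV}(Q_{J_l}K^1,Q_{J_l}K^2)\\&\le2\bar e+2W(q)+\mathbb E\,\mathrm{TV}(Q_IK^1,Q_IK^2)\\&\le4\bar e+2W(q)+\mathbb E\,\mathrm{TV}(\mu_I^1,\mu_I^2).\end{aligned}$$
Combine this with (6) and (7), and let $\zeta\to0$.

*(b) VC classes.* Use the first $t$ samples of each client to form a class $\mathcal F_0$ with one representative of each loss pattern. Sauer's lemma gives $|\mathcal F_0|\le(nt+1)^v=e^d$. Apply (a) to $\mathcal F_0$ with the remaining samples.

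For client $i$, fix a model arbitrarily close to optimal, and let $A_i$ be the set on which it differs from its representative. Restricting to $\mathcal F_0$ costs this client at most $\mu_i(A_i)$, plus the arbitrarily small slack.

The set $\bigcup_lA_{J_l}$ contains none of the first $nt$ samples. It belongs to the class of unions of $q$ disagreement sets, which has at most $e^{2qd}$ patterns on $nt$ points. By (F3), its expected $\bar\mu$-measure is at most $4\sqrt{qd/(nt)}$. Lemma 1 completes the proof. ∎

### B.4 Proof of Proposition 3

*Proof. (a) Construction.* Choose $Q_1,\dots,Q_q$ and $Y$ as in Definition 1, with $\mathbb E[Y_L]>\gamma$. Put $\beta_{lj}:=\mathbb E[Y_j\mid L=l]$. Let $\kappa_0$ be any upper bound on $\max_l\mathrm{KL}(P_{Y\mid L=l}\|\mathsf U)$. By (2), we may take $\kappa_0=\log(2n)$. We prove the claim whenever
$$t\le\frac{\gamma\,dq}{64\,n\kappa_0}. \tag{8}$$

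Assign each law $Q_l$ to at least $\lfloor n/q\rfloor\ge n/(2q)$ clients, and reveal the assignment. Draw a secret $\sigma\in\{\pm1\}^{q\times d}$ uniformly. On input $z$, the channel generates $Y$, draws a uniform *block* $u\in[d]$, and outputs $(u,x)$ with $x_j=\sigma_{ju}Y_j$. Every such instance has $\delta(\mu)=0$.

*Most rows of $\sigma$ stay hidden.* Let $\hat\sigma=\mathbb E[\sigma\mid\text{data}]$, and let $A_u$ be the set of indices of the samples in block $u$. Given these sets, the columns of $\sigma$ together with their samples are independent across $u$. Define
$$g_j(A):=\mathbb E\big[\,|\hat\sigma_{ju}|\ \big|\ A_u=A\big].$$
By Jensen's inequality, $g_j$ is increasing in $A$. Given $\sigma$, the vectors $x$ in a block are independent, and each has divergence at most $\kappa_0$ from $\mathsf U$. They therefore carry at most $\kappa_0|A|$ nats about the column. Applying (F1) to its posterior gives $\sum_jg_j(A)^2\le2\kappa_0|A|$.

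Hence $\bar g_j:=\mathbb Eg_j(A_1)$ satisfies $\sum_j\bar g_j^2\le2\kappa_0nt/d$. By (8), the deterministic set $\mathcal J:=\{j:\bar g_j\le1/4\}$ omits at most $32\kappa_0nt/d\le\gamma q/2$ indices.

Put $\alpha_j:=\frac1d\sum_u|\hat\sigma_{ju}|$. For independent balls thrown into bins, nonnegative increasing functions $\Phi_u$ satisfy $\mathbb E\prod_u\Phi_u(A_u)\le\prod_u\mathbb E\Phi_u(A_u)$ (Dubhashi & Ranjan, 1998). Using this between two applications of Hoeffding's lemma gives, for $\lambda>0$,
$$\mathbb Ee^{\lambda\alpha_j}\le e^{\lambda^2/(8d)}\,\mathbb E\prod_ue^{\lambda g_j(A_u)/d}\le e^{\lambda\bar g_j+\lambda^2/(4d)}.$$
It follows that $\mathbb E\max_{j\in\mathcal J}\alpha_j\le\frac14+\sqrt{(\log q)/d}\le\frac12$.

*The class.* For $j\in\mathcal J$ and $b\in\{\pm1\}^d$, let $f_{j,b}(u,x):=(1-b_ux_j)/2$. There are at most $q2^d\le e^d$ such models. At a client with law $Q_l$, the risk of $f_{j,b}$ is
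$$\frac12-\frac{\beta_{lj}}{2d}\sum_ub_u\sigma_{ju}.$$
Let $\beta_l^\star=\max_{j\in\mathcal J}|\beta_{lj}|$. The optimal risk is $(1-\beta_l^\star)/2$. Conditioning on the data shows that any learner has expected risk at least $\frac12\big(1-\beta_l^\star\,\mathbb E\max_{j\in\mathcal J}\alpha_j\big)$. Its excess risk is therefore at least $\beta_l^\star/4$. Finally,
$$\sum_l\beta_l^\star\ge\sum_{l\in\mathcal J}\beta_{ll}\ge\gamma q/2.$$
The average excess risk is at least $\frac1{2q}\cdot\frac14\cdot\frac{\gamma q}2=\gamma/16$.

*(b) Trimming the density ratios.* Choose greedily $N$ members of $\mathcal Q$ with pairwise distances greater than $\gamma$. Let $Q$ be uniform among them, and let $\bar Q=\mathbb EQ$. Put
$$B=200n/\gamma,\qquad E_Q=\{dQ/d\bar Q>B\},\qquad\theta=\mathbb E\,Q(E_Q).$$
Markov's inequality gives $\bar Q(E_Q)\le1/B$.

Draw $n$ independent copies $Q_1,\dots,Q_n$ of $Q$, and use them in Definition 1 with the following $Y$. Set $Y_j=1$ for the first $j$ with $Z\in E_{Q_j}$, if there is one, and let all other coordinates be independent fair signs. This satisfies (2). Averaged over the copies, $\mathbb E[Y_L]\ge\theta-n/B$. Hence
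$$\theta\le W(n)+n/B\le\gamma/100.$$

Define $\tilde Q:=Q(\cdot\setminus E_Q)+Q(E_Q)\bar Q$. Then $\tilde Q\le e^\kappa\bar Q$ and $\mathbb E\,\mathrm{TV}(Q,\tilde Q)\le\gamma/100$.

*A stage at which learning stalls.* Given $Q$, draw independent samples from $\tilde Q$. Let $P_j$ be the conditional expectation of $\tilde Q$ given the first $jt$ samples, and put $R=\lceil32\kappa/\gamma^2\rceil\le33\kappa/\gamma^2$. Since $(P_j)$ is a martingale,
$$\sum_{j=0}^{R-1}\mathbb E\,\mathrm{KL}(P_{j+1}\|P_j)=\mathbb E\,\mathrm{KL}(P_R\|\bar Q)-\mathrm{KL}(P_0\|\bar Q)\le\kappa.$$
By Pinsker's inequality, some $j<R$ satisfies
$$\mathbb E\,\mathrm{TV}(P_{j+1},P_j)\le\gamma/8. \tag{9}$$

The first $jt$ samples carry at most $Rt\kappa\le\frac12\log N-1$ nats about $Q$. At most one of the $N$ laws lies within $\gamma/2$ of $P_j$. Fano's inequality therefore gives $\mathbb E\,\mathrm{TV}(Q,P_j)\ge\gamma/4$, and so
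$$\mathbb E\,\mathrm{TV}(\tilde Q,P_j)\ge\gamma/4-\gamma/100. \tag{10}$$

*The class.* Fix an outcome of the first $jt$ samples, and write $\mathbb E_j$ for expectation given that outcome. Take $\mathcal S=\mathcal Z$. For each of the $N$ laws, choose a set $A$ with $\tilde Q(A)-P_j(A)=\mathrm{TV}(\tilde Q,P_j)$, and include the model
$$f_A(z):=\tfrac12\big(1-\mathbf 1_A(z)+P_j(A)\big)\in[0,1].$$

Draw the clients' laws $Q_i$ independently from the posterior of $Q$, and set $\mu_i=\tilde Q_i$. The identity channel shows that $\delta(\mu)\le\frac1n\sum_i\mathrm{TV}(Q_i,\tilde Q_i)$.

The optimal risk of client $i$ is $\frac12\big(1-\mathrm{TV}(\tilde Q_i,P_j)\big)$. The other clients' data are independent of this client's law and data. After its own $t$ samples, its predictive law is distributed as $P_{j+1}$. Any learner thus has expected risk at least $\frac12\big(1-\mathbb E_j\mathrm{TV}(P_{j+1},P_j)\big)$ at this client. Consequently, the prior mean of $\mathrm{Risk}(\mu)-4\delta(\mu)$ is at least
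$$\tfrac12\mathbb E_j\mathrm{TV}(\tilde Q,P_j)-\tfrac12\mathbb E_j\mathrm{TV}(P_{j+1},P_j)-4\,\mathbb E_j\mathrm{TV}(Q,\tilde Q).$$
This expression does not depend on the learner. By (9) and (10), its average over outcomes is at least
$$\tfrac12\Big(\frac\gamma4-\frac\gamma{100}-\frac\gamma8\Big)-\frac{4\gamma}{100}>\frac\gamma{60}.$$
Choose an outcome at which it is at least its average. ∎

### B.5 Proof of Theorem 1 and Corollary 1

*Proof. Upper bound.* Local empirical risk minimization has error at most $\sqrt{d/(2t)}$, which gives the first term of $T$. For the second, apply (3) with $\eta=\epsilon/16$ and $q=D(\eta)$, assuming that $q$ and $h(\eta)$ are finite. Then $4\eta+2W(q)\le3\epsilon/8$. Each of the three terms involving $t$ is at most $\epsilon/5$ once $t\ge25\epsilon^{-2}\big(1+h(\eta)+dq/n\big)$.

*Lower bound.* Put $\gamma=4000\epsilon$ and $\Lambda=\log(n/\epsilon)$. Below, $c$ denotes positive universal constants. If $d<16\log n$, the claim follows from $t^\star\ge1$. Assume now that $d\ge16\log n$.

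If $W(n)>\gamma/200$, apply Proposition 3(a) with $q=n$ and with $\gamma/200$ in place of $\gamma$. Since $\gamma/3200>\epsilon$, this gives $t^\star\ge c\epsilon d/\Lambda$, which suffices.

Otherwise, Proposition 3(b) and $t^\star\ge1$ give
$$t^\star\ge c\,\epsilon^2\Lambda^{-2}\big(1+\min\{d,h(\gamma)\}\big).$$
Since $W(1)=1$, we have $D(\gamma)\ge2$. The integer $q=\min\{n,D(\gamma)-1\}$ satisfies $W(q)>\gamma$ and $q\ge\frac12\min\{n,D(\gamma)\}$. Proposition 3(a) gives
$$t^\star\ge c\,\epsilon\Lambda^{-1}\min\{d,\ dD(\gamma)/n\}.$$
Averaging these two bounds proves (4).

*Dichotomy.* If $\mathcal Q$ is totally bounded, then $h$ is finite at every scale, and so is $D$ by Proposition 4(a). The upper bound in (4) gives Corollary 1(a). Otherwise $h(\gamma)=\infty$ for some $\gamma\in(0,1)$. Then $T(\gamma)=d$, and the lower bound gives Corollary 1(b). ∎

### B.6 Proof of Theorem 2

*Proof.* Let $B=D/\epsilon$, $\rho_i=\min\{d\mu_i/d\bar\mu,\,B\}$ and $\lambda_i=1-\bar\mu\rho_i$. The event $\{d\mu_i/d\bar\mu>B\}$ has $\bar\mu$-measure at most $1/B$ and $\mu_i$-measure at least $\lambda_i$. Lemma 1 with $q=D$ gives
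$$\frac1n\sum_i\lambda_i\le D/B+2W(D)\le3\epsilon.$$

Let $\mathcal G=\{\pm f:f\in\mathcal F\}\cup\{\pm1\}$, so that $\log|\mathcal G|\le3d$. Start from $w_i=1$ and run $R=\lceil\epsilon^{-2}(1+\log B)\rceil$ rounds. Each round uses two fresh batches of $t_0=\lceil\epsilon^{-2}(1+h+dB/n)\rceil$ samples per client and has three steps.

1. For $g\in\mathcal G$, let $c_i(g)$ be the average of $w_ig$ over the pooled first batch.
2. On the second batch, apply Proposition 2(a) with losses $(1-g)/2$, offsets $c_i(g)/2$, $\eta=\epsilon$ and $q=D$. This returns $g_i\in\mathcal G$ that maximize $\mu_ig-c_i(g)$ up to an expected average error $O(\epsilon)$.
3. Replace $w_i$ by $\min\{B,\,w_ie^{\epsilon g_i}\}$.

At the start of a round, put $\Delta_i=\max_{g\in\mathcal G}\big(\mu_ig-\bar\mu(w_ig)\big)$ and $\Delta=\frac1n\sum_i\Delta_i$. Since $-1\in\mathcal G$, we have $\bar\mu w_i\le1+\Delta_i$. Let $\xi_i=\max_g|c_i(g)-\bar\mu(w_ig)|$. Conditionally on earlier rounds, (F3) gives
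$$\mathbb E\xi_i\le2\sqrt{\frac{6dB(1+\Delta_i)}{nt_0}}\le5\epsilon(1+\Delta_i). \tag{11}$$

Consider the potential
$$\Psi_i=\bar\mu\big(\rho_i\log(\rho_i/w_i)-\rho_i+w_i\big)\ge0,$$
which is initially at most $1+\log B$. Capping $w_i$ at $B$ cannot increase it, because $\rho_i\le B$. Since $e^x-1\le x+x^2$ for $|x|\le1$, step 3 decreases $\Psi_i$ by at least
$$\epsilon\,\bar\mu\big((\rho_i-w_i)g_i\big)-\epsilon^2\bar\mu w_i\ \ge\ \epsilon\big(\mu_ig_i-\bar\mu(w_ig_i)-\lambda_i\big)-\epsilon^2(1+\Delta_i).$$
Moreover, $\mu_ig_i-\bar\mu(w_ig_i)$ is at least $\Delta_i-2\xi_i$ minus the error of client $i$ in step 2. The conditional expected decrease of $\frac1n\sum_i\Psi_i$ is therefore at least $\epsilon\big(\Delta-C\epsilon(1+\Delta)\big)$, for a universal constant $C$.

Assume $C\epsilon\le1/2$ and sum over rounds. At a uniformly random round, we obtain $\mathbb E\Delta=O(\epsilon)$. Return the $w_i$ and $c_i$ used in step 1 of that round. The error of client $i$ is at most $\Delta_i+\xi_i$, so (11) proves the accuracy claim. The procedure uses $2Rt_0$ samples per client. ∎

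### B.7 Proofs for Section 5

*Proof of Proposition 4.* Let $Y$ satisfy (2), so that $\mathrm{KL}(P_Y\|\mathsf U)\le\log2$. For any random variable $\Xi$ and any vector $v(\Xi)$, (F1) and the Cauchy–Schwarz inequality give
$$\mathbb E\langle Y,v(\Xi)\rangle\le\sqrt{2\,\mathbb E\|v(\Xi)\|_2^2\,\big(I(Y;\Xi)+\log2\big)}, \tag{12}$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

(a) Partition $[q]$ into at most $N$ cells in which the laws are pairwise within $2\eta$. Let $\Xi$ be the cell containing $L$, and let $v(\Xi)$ be the uniform probability vector on that cell. Each $Q_l$ is within $2\eta$ of the average law of its cell. Hence $\mathbb E[Y_L]\le4\eta+\mathbb E\langle Y,v(\Xi)\rangle$. Apply (12) with $\mathbb E\|v\|_2^2\le N/q$ and $I(Y;\Xi)\le\log N$.

(b) Take $\Xi=Z$ and $v=p$. Then $I(Y;Z)\le\log k$ and
$$\mathbb E\|p\|_2^2\le\mathbb E\max_lp_l(Z)=\frac1q\sum_z\max_lQ_l(z)\le\frac Bq.$$

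(c) Identify the laws with their densities. Convexity of $x\mapsto1/x$ gives
$$\mathbb E\|p\|_2^2\le\frac1{q^3}\sum_{l,j}\int\frac{Q_l^2}{Q_j}=\frac1{q^3}\sum_{l,j}e^{\|\nu_l-\nu_j\|_2^2}\le\frac{e^{4b^2}}q.$$
Let $\Xi=Z+\eta G$, with $G$ an independent standard Gaussian vector, and let $v=\mathbb E[p(Z)\mid\Xi]$. Then $\mathbb E\|v\|_2^2\le e^{4b^2}/q$. The capacity bound for a Gaussian channel gives
$$I(Y;\Xi)\le I(Z;\Xi)\le\tfrac k2\log\big(1+(1+b^2)/\eta^2\big).$$

Given $\Xi$ and $L=l$, the vector $Z$ is Gaussian with mean $(\Xi+\eta^2\nu_l)/(1+\eta^2)$ and covariance $\eta^2I_k/(1+\eta^2)$. Comparing this law with the one for $\nu=0$ yields $I(L;Z\mid\Xi)\le\eta^2b^2/2$. By Pinsker's inequality, $\mathbb E\|p-v\|_1\le\eta b$.

Thus $\mathbb E[Y_L]\le\eta b+\mathbb E\langle Y,v\rangle$. Choose $\eta=\epsilon/(2+2b)$ and apply (12) to obtain the bound on $D$. Since $\mathrm{TV}\big(\mathcal N(\nu,I_k),\mathcal N(\nu',I_k)\big)\le\|\nu-\nu'\|_2/2$, we have $h(\epsilon)\le k\log(1+b/\epsilon)$. Theorem 1 gives the bound on $t^\star$. ∎

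*Proof of Corollary 2.* In both families, set
$$Q_i(z)=\frac{1+\chi_i(z)/2}{|\mathcal Z|},\qquad i\in[n].$$
For $\mathcal Q^{\rm ind}$, take $\mathcal Z=\{\pm1\}^n$ and $\chi_i(z)=z_i$. For $\mathcal Q^{\rm code}$, identify $[n]$ with the field $\mathbb F_n$, and let $\mathcal Z$ be the set of its $n^r$ polynomials of degree less than $r$. Let $\chi_i(z)$ be the sign encoding the first bit of $z(i)$.

(a) Under the uniform law on either space, any $r$ of the signs $\chi_i$ are independent and fair. These signs are a sufficient statistic for the corresponding $r$ laws, and they have the same distributions in both families. To pass from one family to the other, read the signs and draw a uniform point of the other space with those signs. This proves equivalence. The functions $1,\chi_1,\dots,\chi_n$ are orthogonal, so the laws are linearly independent. All densities with respect to the uniform law lie in $[1/2,3/2]$.

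(b) We have $h\le\log n$. Proposition 4(b), with $k=n^r$ and $B\le3/2$, gives $D(\epsilon)=O(\epsilon^{-2}r\log n)$. Apply Theorem 1.

(c) Take $q=n$ and $Y=Z$. This satisfies (2), and $\mathbb E[Y_L]=1/2$. The proof of Proposition 3(a) applies with $\gamma=1/3$ and $\kappa_0=1$. By (8), the error is at least $1/48$ whenever $t\le d/192$. ∎
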